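# The Privacy Budget for Data Noise Memorization: A Sharp Threshold in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2025) showed that a two-layer CNN trained by noisy gradient descent can overfit despite differential privacy, by memorizing label-independent data noise. With $n$ samples, their analysis needs the noise dimension to exceed $n^4$. We determine how far this phenomenon extends. Let the noise have any dimension $p\ge3$, let the activation be $\max\{0,z\}^q$, and let $k$ be the least degree with at least $n$ monomials in $p$ variables. We prove that the Gaussian privacy budget needed for noise memorization is, up to constant factors,
$$\mu_*=\big(k^2/\min\{k,p\}\big)^{(2q-1)/4}.$$
The lower bound holds for every width, initialization, number of steps and adaptive use of the noisy gradients. Plain noisy gradient descent attains it. Thus a constant budget permits memorization exactly when $p\ge n^{\Omega(1)}$, and in fixed dimension the budget must be polynomial in $n$. We also construct an initialization at which per-example clipping removes this barrier in a single step.

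## 1 Introduction

Differentially private deep learning usually works by adding Gaussian noise to gradients (Abadi et al., 2016). A small privacy budget prevents overfitting. The budgets used in practice are often too large for that guarantee to say anything, so it matters whether private training really does overfit at such budgets.

Ding et al. (2025) studied this question in the patch model of Cao et al. (2022). An input $\mathbf x=[y\mathbf v,\boldsymbol\xi]$ consists of a feature signal and independent data noise. A two-layer CNN of width $m$ is trained on such inputs by unclipped noisy gradient descent (NoisyGD). They found that at a low signal-to-noise ratio (SNR), the private network memorizes the data noise just as the non-private one does. Its training loss becomes small while its test loss stays constant. Their formal result assumes $\varepsilon\ge1$ and noise of dimension $\widetilde\Omega(m^2n^4)$, which makes the noise patches almost orthogonal.

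Non-private networks can fit random labels in any dimension, given enough width and time. One might therefore expect the dimension assumption to be only a convenience of the proof. In this paper, we show that it can be weakened to any positive power of $n$ and no further. We also find the budget that is needed in all lower dimensions.

**Theorem 1.1 (Informal).** *Let the data noise have dimension $p\ge3$, let $\mu$ be the Gaussian privacy budget, and let $\mu_*$ be as in the abstract.*

- *When $\mu\ll\mu_*$, no method based on noisy gradients brings the training loss noticeably below the chance level $\log2$ while the signal remains unlearned.*
- *When $\mu\gg\mu_*$ and the SNR is small, suitably initialized NoisyGD reaches a small training loss with test loss at least about $\log 2$.*

The two conditions differ by a constant factor that does not depend on $n$ or $p$. Evaluating $\mu_*$ gives three regimes.

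**Corollary 1.2 (Informal).** *The budget needed for data noise memorization is of order*

- *$1$, when $p\ge n^{\Omega(1)}$;*
- *$(\log n/\log p)^{(2q-1)/4}$, when $\log^2n\le p\le n$;*
- *$n^{(2q-1)/(2p-2)}$, when $p$ is fixed.*

For instance, a cubic CNN facing six-dimensional noise needs $\mu$ of order $\sqrt n$, however wide it is. Our contributions are as follows.

- **A lower bound that allows feature learning.** We bound the label information in an adaptive gradient trajectory by one log-determinant of its expected accumulated tangent kernel. We then control the spectrum of that kernel over all trajectories.
- **A matching upper bound.** With a large symmetric initialization, NoisyGD memorizes at budget $O(\mu_*)$. When $p\ge n^{\Omega(1)}$, width $O(n/p+\log^qn)$ suffices.
- **An example about clipping.** One clipped step from a data-independent initialization achieves almost half of the memorization that any private algorithm can achieve, in every dimension. At equal privacy, clipping can therefore cause memorization that is impossible without it.

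All proofs are in the Appendix.

## 2 Related Work

**Private Feature Learning.** The closest work is Ding et al. (2025, Theorem 4.10 and Corollaries 4.11–4.12). Their dimension assumption places them in the case $k=1$, $\mu_*=1$ of our threshold. Shi et al. (2025) give a task on which gradient noise improves generalization, and Xu and Chen (2026) study fairness and robustness. Zhang et al. (2026) analyze memorization of long-tailed data under DP-SGD, with noise of rank $\Omega(n)$. These works follow particular trajectories from random initialization. They do not give a budget below which every trajectory fails to memorize.

**Information in Noisy Gradients.** Pensia et al. (2018), Harutyunyan et al. (2020) and Dong et al. (2023) bound mutual information by a sum over steps. Harutyunyan et al. use the label information given the inputs, as we do. When a fixed budget is spread over many steps, such sums give at best a trace bound of order $n\mu^2$, which is vacuous for large $\mu$. The adaptive sensing bounds of Arias-Castro et al. (2013) also use a trace. The log-determinant is the familiar information gain for Gaussian priors (Srinivas et al., 2010). We need it for binary labels under adaptive measurements, and our proof uses the entropy and covariance calculus of stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).

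**Approximation and Kernels.** Siegel and Xu (2024) determine the linear widths of ReLU$^q$ neuron classes in fixed dimension. We prove a version of the upper estimate that holds on the sample and is uniform in the dimension. Our memorization result combines spherical harmonic expansions (Bach, 2017), lazy training (Chizat et al., 2019) and the rank-dependent analysis of private convex optimization (Song et al., 2021). Fitting random labels through the high-degree part of a kernel appears in Daniely (2020) and Montanari and Zhong (2022).

**Tightness of Privacy Guarantees.** The analysis of DP-SGD is nearly tight on adversarial datasets (Nasr et al., 2021), but often loose on typical examples (Thudi et al., 2024). Crafted weights can isolate individual examples (Fowl et al., 2022; Feng and Tramèr, 2024), and our clipping example uses that idea. Cairney-Leeming et al. (2026) find a sharp privacy transition for a different task, data reconstruction.

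## 3 Preliminaries

Fix a real $q\ge1$ and put $a=q-1$. This includes ReLU as well as the range $q>2$ of Ding et al. We write $z_+^0=\mathbf 1\{z>0\}$ and assume $n\ge2$. The constants $C,c$ and those in $\asymp$ depend only on $q$, unless a subscript shows a further dependence.

**Definition 3.1 (Data Distribution).** Let $E\subseteq\mathbb R^d$ be a subspace of dimension $p\ge3$, and let $\mathbf v\perp E$. The label $y$ is a uniform sign, and $\mathbf x=[y\mathbf v,\boldsymbol\xi]$ with $\boldsymbol\xi=\rho\mathbf u$. Here $\mathbf u$ is uniform on the unit sphere of $E$, and $\rho=\min\{\chi_p/\sqrt p,R\}$ with $R\in\{2,\infty\}$. The variables $y,\rho,\mathbf u$ are independent. We set $\mathrm{SNR}=\|\mathbf v\|$.

For $R=\infty$ and $p=d-1$, this is the Gaussian model of Ding et al., rescaled so that $\mathbb E\|\boldsymbol\xi\|^2=1$. Our lower bound covers both values of $R$. The upper bound uses $R=2$ to bound the sensitivity. This cap changes the training set with probability at most $ne^{-p/2}$.

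**Learner Model.** With $\sigma(z)=z_+^q$, the CNN is
$$f(\mathbf W,\mathbf x)=g(\mathbf W,\mathbf x_1)+g(\mathbf W,\mathbf x_2),\qquad g(\mathbf W,\mathbf x')=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle\mathbf w_{j,r},\mathbf x'\rangle).$$
Gradients are taken in $\mathbf W$, with $\sigma'(z)=qz_+^a$. Let $D$ consist of $n$ independent samples, with labels $\mathbf y$ and noise patches $\Xi=(\boldsymbol\xi_i)_{i\le n}$. The training loss is $L_D(\mathbf W)=\frac1n\sum_i\ell(y_if(\mathbf W,\mathbf x_i))$, where $\ell(z)=\log(1+e^{-z})$. The test loss $L_{\mathcal D}$ is its population version. We measure memorization by how well the noise patches alone predict the training labels:
$$\mathrm{Mem}(\mathbf W)=\frac1n\sum_{i=1}^ny_i\,\mathrm{sign}\,g(\mathbf W,\boldsymbol\xi_i).$$

**Differentially Private Learning.** An algorithm is $\mu$-GDP if its outputs on datasets differing in one example are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$. We use three facts from Dong, Roth and Su (2022).

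- A Gaussian mechanism with sensitivity $\Delta$ and noise level $\sigma_z$ is $(\Delta/\sigma_z)$-GDP.
- The values of $\mu^2$ add under composition.
- The two output laws have KL divergence at most $\mu^2/2$ and total variation distance at most $2\Phi(\mu/2)-1$, where $\Phi$ is the normal distribution function.

A $\mu$-GDP algorithm is $(\varepsilon,\delta)$-DP with $\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.

**Noisy Gradient Descent.** NoisyGD iterates $\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta(\nabla L_D(\mathbf W^{(t)})+\sigma_z\mathbf z_t)$. The $\mathbf z_t$ are independent standard Gaussian vectors on all $2md$ coordinates. Our lower bound covers a larger class.

**Definition 3.2 (Noisy Gradient Method).** For $t=0,\dots,T-1$, the method chooses $\mathbf W^{(t)}$ and $\sigma_t>0$, and observes $\nabla L_D(\mathbf W^{(t)})+\sigma_t\mathbf z_t$. It may halt early, and it outputs $\widehat{\mathbf W}$. All its choices may depend on earlier observations, a random seed, $\mathbf v$ and $\Xi$. Let $D^i$ be $D$ with the $i$-th label and signal patch negated. The method has *budget* $\mu$ if, almost surely,
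$$\frac1n\sum_{i=1}^n\mathbb E\Big[\sum_t\sigma_t^{-2}\big\|\nabla L_D(\mathbf W^{(t)})-\nabla L_{D^i}(\mathbf W^{(t)})\big\|^2\,\Big|\,\Xi\Big]\le\mu^2.\tag{1}$$

By the chain rule, the $i$-th term is twice the KL divergence between the transcripts on $D$ and $D^i$, averaged over the labels. Hence every method with a $\mu$-GDP transcript has budget $\mu$, however its noise is calibrated. The class includes momentum, Adam, weight decay and arbitrary post-processing.

The loss can also be reduced by learning the signal. In the memorization regime of Ding et al., the response to the signal stays at its small initial scale. We express this without reference to an initialization.

**Definition 3.3 (Weak Signal).** For $\gamma\in[0,1]$, the weights $\mathbf W$ are *$\gamma$-weak* if, for both signs,
$$|g(\mathbf W,\pm\mathbf v)|\le\gamma,\qquad\|\nabla g(\mathbf W,\pm\mathbf v)\|^2\le\frac{\gamma^2}n\sum_i\|\nabla g(\mathbf W,\boldsymbol\xi_i)\|^2.$$
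A run is $\gamma$-weak if its queries and its output are. When $\mathbf v=0$, every run is $0$-weak.

## 4 Main Results

Define
$$N_l=\binom{p+l-1}{l},\qquad k=\min\{l\ge1:N_l\ge n\},\qquad h_l=\frac{\sqrt{\min\{l,p\}}}{l},\qquad\mu_*=h_k^{-(2q-1)/2}.$$
Informally, $h_l$ is the finest scale that a polynomial of degree $l$ can resolve along a unit-variance projection of the noise.

Since $(p/l)^l\le N_l\le p^l$, we always have $k\ge\log n/\log p$. For $\log^2n\le p\le n$ and large $n$, we also have $k\le\lceil2\log n/\log p\rceil\le\sqrt p$. For $p\ge n$ we have $k=1$, and for fixed $p$ we have $k\asymp_pn^{1/(p-1)}$. This gives the regimes of Corollary 1.2.

We begin with the amount of label information in a run. Let $\mathbf J(\mathbf W)$ be the matrix with columns $\nabla g(\mathbf W,\boldsymbol\xi_i)$.

**Proposition 4.1.** *Halt a method of budget $\mu$ just before its first query that is not $\gamma$-weak. Let $\mathcal O$ consist of its seed and observations, and set*
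$$\mathbf K=\mathbb E\Big[\sum_t\frac{\mathbf J(\mathbf W^{(t)})^\top\mathbf J(\mathbf W^{(t)})}{4n^2\sigma_t^2}\,\Big|\,\Xi\Big].$$
*Then $\operatorname{tr}\mathbf K\le n\mu^2$ almost surely, and*
$$I(\mathbf y;\mathcal O\mid\Xi)\le\tfrac32\,\mathbb E\log\det(\mathbf I+2\mathbf K)+27n\gamma^2\mu^2.$$

Privacy accounting charges for the trace of $\mathbf K$, whereas memorization is limited by its log-determinant. These can be comparable when the noise patches are nearly orthogonal. In lower dimensions, most of the trace falls on a few polynomial directions, wherever the filters move.

### 4.1 Limits on Data Noise Memorization

**Theorem 4.2.** *For any width, any noisy gradient method of budget $\mu$, any $\gamma\in[0,1]$ and any $\alpha\in(0,1]$, the probability that the run is $\gamma$-weak and satisfies*
$$\mathrm{Mem}(\widehat{\mathbf W})\ge\alpha\quad\text{or}\quad L_D(\widehat{\mathbf W})\le\log2-\gamma-\alpha$$
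*is at most*
$$\frac C{\alpha^2}\Big[\Big(\frac\mu{\mu_*}\Big)^{1/q}+\gamma^2\mu^2+\frac1n\Big].$$

For $\mathbf v=0$ we may take $\gamma=0$, and the theorem says unconditionally that random labels cannot be fitted with $\mu\ll\mu_*$. For $\mathbf v\ne0$ and $1\le\mu\ll\mu_*$, it says that a successful method must raise its response to the signal to order at least $1/\mu$. The bound does not involve $m$, $d$, $T$ or the initialization.

### 4.2 Data Noise Memorization at the Threshold

**Condition 4.3 (Conditions for Memorization).** Let $R=2$, $\kappa\in(0,1)$ and $\gamma\in(0,1]$. For a sufficiently large $C_\kappa$, suppose that:

- The budget satisfies $C_\kappa\mu_*\le\mu\le\infty$.
- The width satisfies $m\ge C_\kappa\big(\mu_*^2(n/p+k^{q-1})+\log^qn\big)$.
- The signal satisfies $\mathrm{SNR}^q\le\gamma/(C_\kappa\mu_*\sqrt n)$.
- The initialization is $\mathbf w^{(0)}_{+1,r}=\mathbf w^{(0)}_{-1,r}\sim N(0,\sigma_0^2\mathbf I)$, independently over $r$, with $\sigma_0$ sufficiently large given the other parameters.

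**Theorem 4.4.** *Under Condition 4.3, there are data-independent $\eta$, $G$ and $T=O_\kappa(n\mu_*^2)$ with the following property. Run NoisyGD with $\sigma_z=2G\sqrt T/(n\mu)$, and output $\widehat{\mathbf W}=\frac1T\sum_{t<T}\mathbf W^{(t)}$. With probability at least $1-\kappa$:*

- *$\|\nabla f(\mathbf W^{(t)},[\pm\mathbf v,\boldsymbol\xi_i])\|\le G$ for all $i$ and all $t<T$;*
- *the run is $\gamma$-weak;*
- *$L_D(\widehat{\mathbf W})\le\kappa$ and $\mathrm{Mem}(\widehat{\mathbf W})\ge1-7\kappa$, while $L_{\mathcal D}(\widehat{\mathbf W})\ge\log2-\gamma$.*

If the algorithm halts whenever the first item would fail, it has budget $\mu$ in the sense of Definition 3.2. Theorems 4.2 and 4.4 therefore match within the same class of methods. If instead it clips per-example gradients at $G$, it is $\mu$-GDP on all datasets. Neither safeguard changes the run on the event of the theorem.

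The case $\mu=\infty$ is non-private gradient descent, which thus memorizes in every dimension. At a constant budget, this behavior carries over to NoisyGD precisely when $p\ge n^{\Omega(1)}$.

### 4.3 The Effect of Clipping

Comparing $D$ with $D^i$ shows that every $\mu$-GDP algorithm satisfies $\mathbb E\,\mathrm{Mem}\le2\Phi(\mu/2)-1$. With clipping, a single step comes within about a factor of two of this bound.

**Theorem 4.5.** *Let $q>1$, $\mathbf v=0$, $\mu>0$, $\kappa\in(0,1)$ and $m\ge1+n/\kappa$. There are a deterministic $\mathbf W^{(0)}$ and a threshold $G>0$ for which the $\mu$-GDP step*
$$\mathbf W^{(1)}=\mathbf W^{(0)}-\frac1n\sum_i\mathrm{clip}_G\big(\nabla\ell(y_if(\mathbf W^{(0)},\mathbf x_i))\big)-\frac{2G}{n\mu}\mathbf z$$
*satisfies $\mathbb E\,\mathrm{Mem}(\mathbf W^{(1)})\ge\frac12\big(2\Phi(\mu/2)-1\big)-\kappa$. Here $\mathrm{clip}_G$ is the projection onto the ball of radius $G$.*

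In fixed dimension, clipped gradients thus give constant memorization at a constant budget. Unclipped gradients of the same network need a budget of order $n^{(2q-1)/(2p-2)}$.

## 5 Conclusion

We determined, up to constants and in every noise dimension $p\ge3$, the budget at which noisy gradients let a two-layer CNN memorize data noise. The private overfitting found by Ding et al. extends to dimension $n^{\Omega(1)}$, and below that it requires a growing budget.

The threshold concerns full-batch, unclipped gradients and the privacy of the whole transcript. Theorem 4.5 shows that it does not extend to clipping at arbitrary initializations. Whether it holds for clipped training from a random initialization remains open. It is also open whether a small independent initialization attains the upper bound.

## Appendix A: Support Lemmas

Let $U$ be one coordinate of $\mathbf u$. We use the following standard facts.

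- The density of $\sqrt p\,U$ is at most $1/2$, and $\mathbb E(\sqrt p\,U)^{2K}\le(2K-1)!!\le(2K)^K$.
- $\mathbb E\rho^{4q}\le C$. Also $\mathbb P(\rho\le r)\le3r^2$ for $r\le1$, because $\mathbb E[p/\chi_p^2]=p/(p-2)\le3$.
- Let $\mathcal C$ be the class of halfspaces and slabs in $E$, which has VC dimension $O(p)$. For weights $\omega_i=\omega(\rho_i)$, Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996) give
$$\mathbb E\sup_{A\in\mathcal C}\Big|\frac1n\sum_i\omega_i\mathbf 1_A(\mathbf u_i)-\mathbb E[\omega\mathbf 1_A(\mathbf u)]\Big|\le C\sqrt{p\,\mathbb E\omega^2/n}.\tag{2}$$

**Lemma A.1.** *For $1\le l\le l'$, we have $N_l/N_{l'}\le(l+1)/(l'+1)$ and $1/l'\le h_{l'}\le h_l\le(l'/l)h_{l'}$. For $l\ge2$, we have $N_l\ge\max\{l^2/2,\ (l+1)p/2,\ (p/l)^l\}$.*

*Proof.* The quantity $N_l/(l+1)=\prod_{i=2}^{p-1}(l+i)/i$ is nondecreasing in $l$. It is at least $(l+2)/2$, and at $l=2$ it equals $p(p+1)/6\ge p/2$. The other claims follow from the definitions and $\binom Nl\ge(N/l)^l$. ∎

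**Lemma A.2.** *Let $K_0=\lceil a\rceil+1$. For each integer $K\ge K_0$ and each $h>0$, some polynomial $Q$ of degree less than $K$ satisfies*
$$|t_+^a-Q(t)|\le Ch^a\Big[\frac1{1+|t|/h}+\Big(\frac{e|t|}{hK}\Big)^K\Big]\qquad\text{for all }t\in\mathbb R.$$

*Proof.* By homogeneity, take $h=1$. Fix a real Schwartz function $\zeta$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Then $\int\zeta=1$ and all higher moments of $\zeta$ vanish. Put $F(t)=\int(t-s)_+^a\zeta(s)\,ds$.

For $|t|\ge1$, the function $s\mapsto(t-s)_+^a$ differs from its Taylor polynomial of degree $K_0-1$ at $0$ by at most $C|s|^{K_0}|t|^{a-K_0}$. For $|s|\le|t|/2$, this is Taylor's theorem. For $|s|>|t|/2$, the function and each Taylor term obey the bound separately.

Integrating against $\zeta$ gives $|F(t)-t_+^a|\le C/|t|$. Integrating against $\zeta^{(K_0)}$, which annihilates the Taylor polynomial, gives $|F^{(K_0)}(t)|\le C$. Both left sides are also bounded on $[-1,1]$.

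The bounded function $F^{(K_0)}$ has spectrum in $[-1,1]$. Bernstein's inequality therefore gives $\|F^{(K)}\|_\infty\le\|F^{(K_0)}\|_\infty\le C$. Let $Q$ be the Taylor polynomial of $F$ of degree $K-1$ at $0$. Then $|F(t)-Q(t)|\le C|t|^K/K!\le C(e|t|/K)^K$. ∎

Let $P_l$ be the orthogonal polynomials for the law of $U$, normalized by $P_l(1)=1$. Then $\mathbb EP_l(U)^2=1/Z_l$, where
$$Z_l=\frac{(2l+p-2)\Gamma(l+p-2)}{\Gamma(l+1)\Gamma(p-1)}$$
is the dimension of the spherical harmonics of degree $l$. The sequence $Z_l$ is nondecreasing, and $N_l\le\sum_{i\le l}Z_i\le(l+1)Z_l$.

**Lemma A.3.** *Let $b_l=\mathbb E[U_+^aP_l(U)]$. For $l\ge q$,*
$$p^ab_l^2Z_l\asymp\sin^2\!\big(\pi(l-a)/2\big)\,l^{-1}h_l^{2q-1}.$$
*Moreover, if $K\ge1$ and $\phi$ is a polynomial of degree at most $2K$, then $\mathbb E[|U|^{2a}\phi(U)^2]\le C(K/p)^a\,\mathbb E\phi(U)^2$.*

*Proof.* We use the classical formula
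$$b_l=\frac{\Gamma(a+1)\Gamma(p/2)}{2^{a+1}\,\Gamma(1+\frac{a-l}2)\,\Gamma(\frac{a+l+p}2)}.$$
For $a>l$, it follows from Rodrigues' formula by $l$ integrations by parts. It extends to $a>-1$ by analyticity. (See Bach, 2017, for integer $a$.)

By reflection, $1/\Gamma(1+\frac{a-l}2)=\pi^{-1}\Gamma(\frac{l-a}2)\sin\frac{\pi(l-a)}2$. By duplication, $\Gamma(x/2)^2\asymp2^{-x}x^{-1/2}\Gamma(x)$ for $x\ge1$. Hence
$$\frac{\Gamma(p/2)^2}{\Gamma(p-1)}\asymp\frac{p^{1/2}}{2^p},\qquad\frac{\Gamma(\frac{l-a}2)^2}{\Gamma(l+1)}\asymp\frac{l^{-a-3/2}}{2^l},\qquad\frac{(2l+p-2)\Gamma(l+p-2)}{\Gamma(\frac{a+l+p}2)^2}\asymp\frac{2^{l+p}}{(l+p)^{a+1/2}}.$$
Multiplying these and using $p/(l(l+p))\asymp h_l^2$ proves the first claim.

The orthonormal polynomials $\widetilde P_l=\sqrt{Z_l}P_l$ satisfy $U\widetilde P_l=c_l\widetilde P_{l+1}+c_{l-1}\widetilde P_{l-1}$, where
$$c_l^2=\frac{(l+1)(l+p-2)}{(2l+p)(2l+p-2)}\le\frac{l+1}p.$$
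Multiplication by $U$ thus has $L^2$ norm at most $2\sqrt{(l+1)/p}$ on polynomials of degree at most $l$. Applying this $\lceil a\rceil$ times proves the second claim with $\lceil a\rceil$ in place of $a$. Jensen's inequality under the weight $\phi^2$ then gives it for $a$. ∎

## Appendix B: Decomposition and Label Information

**Lemma B.1.** *Let $\mathbf y$ be uniform on $\{\pm1\}^n$. An algorithm observes $\mathbf A_t\mathbf y+\mathbf z_t$ for $t<T$, where $\mathbf A_t$ depends on an independent seed and the earlier observations. If $\mathbf M=\mathbb E\sum_t\mathbf A_t^\top\mathbf A_t$ is finite, then the seed and observations have mutual information at most $\frac32\log\det(\mathbf I+\mathbf M)$ with $\mathbf y$.*

*Proof.* Put $\boldsymbol\Lambda=\mathbf I+\mathbf M$ and $\Delta=\log\det\boldsymbol\Lambda$. Since $x/(1+x)\le\log(1+x)$, we have $\operatorname{tr}(\boldsymbol\Lambda^{-1}\mathbf M)\le\Delta$. Write $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^\top\mathbf M\mathbf x$.

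We give an observer two extra pieces of information, both of which the algorithm ignores. At time $0$, we reveal $\mathbf Y=\mathbf M^{1/2}\mathbf y+\mathbf z'$ with fresh standard Gaussian noise. We also realize observation $t$ as the increment over $[t,t+1]$ of $d\mathbf X_s=\mathbf A_s\mathbf y\,ds+d\mathbf B_s$, where $\mathbf A_s=\mathbf A_{\lfloor s\rfloor}$, and we reveal the whole path.

Let $\pi_s$ be the observer's posterior, with mean $\bar{\mathbf y}_s$ and covariance $\boldsymbol\Sigma_s$. The information at time $s$ is $I_s=\mathbb E\,\mathrm{KL}(\pi_s\|\mathrm{Unif})$, and it suffices to bound $I_T$. The Gaussian maximum entropy bound gives $2I_0\le\Delta$.

The filtering equation (Liptser and Shiryaev, 2001, Chapter 9) reads
$$d\pi_s(\mathbf y')=\pi_s(\mathbf y')\langle\mathbf A_s(\mathbf y'-\bar{\mathbf y}_s),d\widetilde{\mathbf B}_s\rangle,$$
where $\widetilde{\mathbf B}$ is the innovation Brownian motion. Hence $d\bar{\mathbf y}_s=\boldsymbol\Sigma_s\mathbf A_s^\top d\widetilde{\mathbf B}_s$. By Itô's formula, $\mathrm{KL}(\pi_s\|\mathrm{Unif})$ has drift $\frac12\operatorname{tr}(\mathbf A_s\boldsymbol\Sigma_s\mathbf A_s^\top)$. Both processes are bounded, so localization justifies taking expectations. Cauchy–Schwarz and the Itô isometry give
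$$\begin{aligned}2(I_T-I_0)&=\mathbb E\int_0^T\big\langle\boldsymbol\Lambda^{1/2}\boldsymbol\Sigma_s\mathbf A_s^\top,\ \boldsymbol\Lambda^{-1/2}\mathbf A_s^\top\big\rangle_F\,ds\\&\le\big(\mathbb E\|\bar{\mathbf y}_T-\bar{\mathbf y}_0\|_{\boldsymbol\Lambda}^2\big)^{1/2}\big(\operatorname{tr}\boldsymbol\Lambda^{-1}\mathbf M\big)^{1/2}.\end{aligned}$$

We bound the two parts of the $\boldsymbol\Lambda$-norm separately. Orthogonality of martingale increments, subadditivity of entropy and Pinsker's inequality give
$$\mathbb E\|\bar{\mathbf y}_T-\bar{\mathbf y}_0\|^2\le\mathbb E\|\bar{\mathbf y}_T\|^2\le2I_T.$$
The linear estimator $\boldsymbol\Lambda^{-1}\mathbf M^{1/2}\mathbf Y$ has error covariance $\boldsymbol\Lambda^{-1}$, and the posterior mean does at least as well. So
$$\mathbb E\|\bar{\mathbf y}_T-\bar{\mathbf y}_0\|_{\mathbf M}^2\le\mathbb E\|\mathbf y-\bar{\mathbf y}_0\|_{\mathbf M}^2\le\operatorname{tr}(\boldsymbol\Lambda^{-1}\mathbf M)\le\Delta.$$
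Therefore $2I_T\le\Delta+\sqrt{\Delta(2I_T+\Delta)}$, which implies $2I_T\le3\Delta$. ∎

**Proof of Proposition 4.1.** Condition on $\Xi$, fix a $\gamma$-weak $\mathbf W$, and omit $\mathbf W$ from the notation. With $\varsigma(z)=1/(1+e^{-z})$, put
$$\beta_i^+=\varsigma(-g(\mathbf v)-g(\boldsymbol\xi_i)),\qquad\beta_i^-=\varsigma(g(-\mathbf v)+g(\boldsymbol\xi_i)).$$
The loss gradient of example $i$ is $-\beta_i^+(\nabla g(\mathbf v)+\nabla g(\boldsymbol\xi_i))$ when $y_i=1$. It is $\beta_i^-(\nabla g(-\mathbf v)+\nabla g(\boldsymbol\xi_i))$ when $y_i=-1$. Thus
$$\nabla L_D=\mathbf b-\frac1{2n}\mathbf F\mathbf y,$$
where $\mathbf b$ and $\mathbf F$ depend only on $\mathbf W,\mathbf v,\Xi$, and $\mathbf F$ has columns
$$\mathbf F_i=(\beta_i^++\beta_i^-)\nabla g(\boldsymbol\xi_i)+\beta_i^+\nabla g(\mathbf v)+\beta_i^-\nabla g(-\mathbf v).$$

Since $\varsigma(z)+\varsigma(-z)=1$ and $\varsigma$ is $\frac14$-Lipschitz, we have $|\beta_i^++\beta_i^--1|\le\gamma/2$. Also $\nabla g(\pm\mathbf v)\perp\nabla g(\boldsymbol\xi_i)$, because $\mathbf v\perp E$. Together with Definition 3.3, this gives
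$$\|\mathbf J\|_F\le2\|\mathbf F\|_F,\qquad\|\mathbf F-\mathbf J\|_F\le3\gamma\|\mathbf J\|_F.$$
The gradient difference in (1) is $\pm\mathbf F_i/n$, and halting only removes terms from (1). The first inequality therefore yields $\operatorname{tr}\mathbf K\le n\mu^2$.

After subtracting $\mathbf b$ and rescaling, the observations have the form in Lemma B.1, with $\mathbf A_t=-\mathbf F(\mathbf W^{(t)})/(2n\sigma_t)$ and with $\mathbf A_t=0$ after halting. From $\mathbf F^\top\mathbf F\preceq2\mathbf J^\top\mathbf J+2(\mathbf F-\mathbf J)^\top(\mathbf F-\mathbf J)$ we get $\mathbf M\preceq2\mathbf K+2\mathbf K'$, where $\mathbf K'\succeq0$ and $\operatorname{tr}\mathbf K'\le9\gamma^2n\mu^2$. Hence
$$\log\det(\mathbf I+\mathbf M)\le\log\det(\mathbf I+2\mathbf K)+18\gamma^2n\mu^2.$$
Apply Lemma B.1 and average over $\Xi$. ∎

## Appendix C: Limits on Noise Memorization

Let $V_K\subseteq\mathbb R^n$ consist of the vectors $(\rho_i^qP(\mathbf u_i))_{i\le n}$, where $P$ is a polynomial of degree at most $K$. Since $\|\mathbf u_i\|=1$, we have $\dim V_K\le N_K+N_{K-1}\le2N_K$. Let $\Pi_K^\perp$ be the projection onto $V_K^\perp$.

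**Lemma C.1.** *If $1\le K\le(k-1)/2$, there is $R_K=R_K(\Xi)\in[0,1]$ with $\mathbb ER_K\le Ch_K^{2q-1}$ such that, for every width and every $\mathbf W$,*
$$\|\mathbf J(\mathbf W)\Pi_K^\perp\|_F^2\le R_K\|\mathbf J(\mathbf W)\|_F^2.$$

*Proof.* If $K$ is below a constant depending on $q$, take $R_K=1$ and use $h_K\ge1/K$. We may therefore assume that $K$ is large. Since $n>N_{k-1}\ge N_{2K}$, Lemma A.1 gives
$$n\ge\max\{K^2,\ Kp,\ (p/2K)^{2K}\},\qquad\text{so}\qquad\sqrt{p/n}\le h_K.\tag{3}$$

Both squared norms are sums over filters, so it suffices to treat one filter $\mathbf w$. Only its projection on $E$ matters, and its rows vanish if that projection is zero. By homogeneity, assume $\mathbf w\in E$ and $\|\mathbf w\|=\sqrt p$. Put $t_i=\langle\mathbf w,\mathbf u_i\rangle$.

Up to a common factor, the rows belonging to this filter are $(\rho_i^q(t_i)_+^au_{i,b})_{i\le n}$, where $b$ indexes an orthonormal basis of $E$. Take $Q$ from Lemma A.2 with $h=6h_K$. Replacing $(t_i)_+^a$ by $Q(t_i)$ moves every row into $V_K$. As $\sum_bu_{i,b}^2=1$, we may take $R_K=\min\{1,X/Y\}$, with $R_K=1$ if $Y=0$, where
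$$X=\sup_{\mathbf w}\frac1n\sum_i\rho_i^{2q}\big((t_i)_+^a-Q(t_i)\big)^2,\qquad Y=\inf_{\mathbf w}\frac1n\sum_i\rho_i^{2q}(t_i)_+^{2a}.$$

*The error near zero.* The function $(1+|t|/h)^{-2}$ is an average of indicators of symmetric intervals. The density bound, (2) and (3) give
$$\mathbb E\sup_{\mathbf w}\frac1n\sum_i\frac{\rho_i^{2q}}{(1+|t_i|/h)^2}\le Ch+C\sqrt{p/n}\le Ch_K.$$

*The Taylor remainder.* We claim that
$$\mathbb E\sup_{\mathbf w}\frac1n\sum_i\rho_i^{2q}t_i^{2K}\le C(2\min\{K,p\})^K.$$
For $K\ge p$, this follows from $|t_i|\le\sqrt p$. For $K<p$, write $t_i^{2K}=\langle\mathbf w^{\otimes2K},\mathbf u_i^{\otimes2K}\rangle$. The average of the tensors $\rho_i^{2q}\mathbf u_i^{\otimes2K}$ is at expected Euclidean distance at most $C/\sqrt n$ from its mean. The left side is thus at most $C(2K)^K+Cp^K/\sqrt n$, and (3) proves the claim. Multiplying by $(e/(hK))^{2K}$ gives at most
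$$C(2e^2/36)^K\le C2^{-K}\le Ch_K.$$
By Lemma A.2, these two estimates give $\mathbb EX\le Ch_K^{2a+1}=Ch_K^{2q-1}$.

*The denominator.* For each $\mathbf w$, the event $\{\rho_i\ge\frac12,\ t_i\ge\frac12\}$ has probability at least $1/16$. By (3), $p/n\le1/K$ is small. So (2) and the bounded differences inequality show that, except with probability $e^{-cn}$, this event has empirical frequency at least $1/32$ for all $\mathbf w$. In that case $Y\ge c$.

Therefore $\mathbb ER_K\le C\,\mathbb EX+e^{-cn}\le Ch_K^{2q-1}$, where we used $h_K\ge1/K\ge1/n$. ∎

**Lemma C.2.** *Let $x=\mu^2/\mu_*^2$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\mathbf K$ satisfy $\mathbb E\lambda_j\le Cx(n/j)^{2q}$.*

*Proof.* Put $K=\lfloor jk/(8n)\rfloor$. If $K=0$, then $8h_kn/j\ge1$. Hence
$$\lambda_j\le\frac{n\mu^2}j\le\frac{n\mu^2}j\Big(\frac{8h_kn}j\Big)^{2q-1}=Cx(n/j)^{2q}.$$

Otherwise $k\ge8$ and $1\le K\le(k-1)/2$. Lemma A.1 gives
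$$\dim V_K\le2N_{k-1}\frac{K+1}k\le\frac{4nK}k\le\frac j2,\qquad h_K\le\frac kKh_k\le\frac{16n}jh_k.$$
The space $V_K$ and the number $R_K$ depend only on $\Xi$. We may therefore sum Lemma C.1 along the run and take the conditional expectation. With Ky Fan's principle, this gives
$$\frac j2\lambda_j\le\sum_{i>j/2}\lambda_i\le\operatorname{tr}(\mathbf K\Pi_K^\perp)\le R_K\operatorname{tr}\mathbf K\le R_Kn\mu^2.$$
Taking expectations completes the proof. ∎

**Proof of Theorem 4.2.** By Lemma C.2 and Jensen's inequality,
$$\mathbb E\log\det(\mathbf I+2\mathbf K)\le\sum_j\log\big(1+Cx(n/j)^{2q}\big)\le n\int_0^\infty\log(1+Cxs^{-2q})\,ds\le Cnx^{1/(2q)}.$$
Proposition 4.1 then gives
$$I:=I(\mathbf y;\mathcal O\mid\Xi)\le Cn\big[(\mu/\mu_*)^{1/q}+\gamma^2\mu^2\big].$$

Let $\mathbf W'=\widehat{\mathbf W}$ if the run is $\gamma$-weak, and $\mathbf W'=0$ otherwise. This is a function of $(\mathcal O,\Xi)$. Since $\mathbf y$ is independent of $\Xi$, we have $I(\mathbf y;\mathbf W',\Xi)\le I$. As $\ell$ is $1$-Lipschitz, the event in the theorem lies in the union of
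$$\{\mathrm{Mem}(\mathbf W')\ge\alpha\}\qquad\text{and}\qquad\Big\{\frac1n\sum_i\ell(y_ig(\mathbf W',\boldsymbol\xi_i))\le\log2-\alpha\Big\}.$$

Consider the product law, under which $\mathbf y$ is independent of $(\mathbf W',\Xi)$. The first event then has probability at most $e^{-n\alpha^2/2}$, by Hoeffding's inequality. The second has probability at most $e^{-n\alpha}$, by Markov's inequality and $\mathbb E\prod_i2\varsigma(y_ig(\mathbf W',\boldsymbol\xi_i))=1$.

By data processing, an event of probability at most $e^{-r}$ under the product law has probability at most $(I+\log2)/r$ under the joint law. Applying this to both events proves the theorem. ∎

## Appendix D: Noise Memorization

Write $\mathbf W^{(0)}=\sigma_0\overline{\mathbf W}$, whose filters $\bar{\mathbf w}_r$ are standard Gaussian. Let $\mathbf w_r$ be the projection of $\bar{\mathbf w}_r$ on $E$, and let $\nu=\mathbb E\,z_+^{2a}$ for $z\sim N(0,1)$. Define
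$$\psi(\mathbf x')=(2m\nu)^{-1/2}\big(j\langle\bar{\mathbf w}_r,\mathbf x'\rangle_+^a\,\mathbf x'\big)_{j,r},\qquad\Psi_i=\psi(y_i\mathbf v)+\psi(\boldsymbol\xi_i).$$
Then $g(\overline{\mathbf W},\cdot)=0$ and $\nabla g(\overline{\mathbf W},\cdot)=q\sqrt{2\nu/m}\,\psi$. We first study the convex loss $\widehat L(\theta)=\frac1n\sum_i\ell(y_i\langle\Psi_i,\theta\rangle)$. Put $\kappa'=\kappa^2/60$. The constant $C_\kappa$ in Condition 4.3 is chosen after all other constants.

### D.1 First Stage: A Solution of Small Norm

**Lemma D.1.** *Under Condition 4.3, there is $\theta^*$, depending on the data and $\overline{\mathbf W}$, with $\mathbb E\widehat L(\theta^*)\le2\kappa'$ and $\mathbb E\|\theta^*\|^2=O_\kappa(n\mu_*^2)$.*

*Proof.* Let $K=C_1k$, where the integer $C_1\ge q$ is chosen below. For a standard Gaussian $\mathbf w$ in $E$, put $A_l=\nu^{-1}\mathbb E\|\mathbf w\|^{2a}\,b_l^2Z_l$. With sums over $K\le l\le2K$, define
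$$\phi(\mathbf w,\mathbf u)=\|\mathbf w\|^a\sum_lb_lZ_lP_l\Big(\frac{\langle\mathbf w,\mathbf u\rangle}{\|\mathbf w\|}\Big),\qquad H(t)=\sum_lA_lP_l(t),\qquad\tau=H(1).$$
The Funk–Hecke formula gives
$$\mathbb E_{\mathbf w}\big[\langle\mathbf w,\mathbf u\rangle_+^a\phi(\mathbf w,\mathbf u')\big]=\nu H(\langle\mathbf u,\mathbf u'\rangle),\qquad\mathbb E_{\mathbf w}\phi(\mathbf w,\mathbf u)^2=\nu\tau.$$

We have $\mathbb E\|\mathbf w\|^{2a}\asymp p^a$, and consecutive squared sines in Lemma A.3 sum to one. Hence $\tau\asymp h_K^{2q-1}$ and $A_l\le C\tau/K$. Lemma A.1 gives $N_K\ge nC_1/2$, so
$$\mathbb EH(U)^2=\sum_l\frac{A_l^2}{Z_l}\le\frac{C\tau^2}{KZ_K}\le\frac{C\tau^2}{N_K}\le\frac{C\tau^2}{nC_1}.\tag{4}$$

Let $\widetilde\psi(\mathbf u)=(2m\nu)^{-1/2}(j\phi(\mathbf w_r,\mathbf u)\mathbf u)_{j,r}$, and for $B>0$ set
$$\theta^*=\frac B\tau\sum_iy_i\widetilde\psi(\mathbf u_i).$$
Independence of the labels gives $\mathbb E\|\theta^*\|^2=B^2n/\tau$. Put $H_{ii'}=\langle\psi(\mathbf u_i),\widetilde\psi(\mathbf u_{i'})\rangle$. Since $\theta^*\perp\psi(\pm\mathbf v)$,
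$$y_i\langle\Psi_i,\theta^*\rangle=B\rho_i^q(1+e_i),\qquad\tau e_i=H_{ii}-\tau+\sum_{i'\ne i}y_iy_{i'}H_{ii'}.$$

Given the patches, $H_{ii'}$ is an average of $m$ independent terms with mean $\langle\mathbf u_i,\mathbf u_{i'}\rangle H(\langle\mathbf u_i,\mathbf u_{i'}\rangle)$. For $i'=i$, the second part of Lemma A.3 and $\mathbb E\|\mathbf w\|^{4a}\le Cp^{2a}$ bound the second moment of one term by $CK^a\tau$. For $i'\ne i$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbf u_i}\big[\langle\mathbf u_i,\mathbf u_{i'}\rangle^2|\langle\mathbf w,\mathbf u_i\rangle|^{2a}\big]\le Cp^{-1}(\|\mathbf w\|^2/p)^a,$$
so one term has second moment at most $C\tau/p$. Combining these bounds with (4),
$$\mathbb Ee_i^2\le\frac C{C_1}+\frac{C(K^a+n/p)}{m\tau}.$$

Finally, $\mathbb E\widehat L(\theta^*)\le\mathbb E\ell(B\rho^q)+2^qB\,\mathbb E|e_1|$. Since $\mathbb P(\rho\le r)\le3r^2$, some $B=O_\kappa(1)$ makes the first term at most $\kappa'$. Next choose $C_1=O_\kappa(1)$ large. Then $1/\tau=O_\kappa(\mu_*^2)$ by Lemma A.1, and the width condition makes the second term at most $\kappa'$. ∎

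### D.2 Second Stage: Training

**Proof of Theorem 4.4.**

*Feature norms.* Let $\mathbf x'$ be a unit vector independent of $\overline{\mathbf W}$. Then
$$\|\psi(\mathbf x')\|^2\le\nu^{-1}\Big(1+\frac1m\sum_r|\langle\bar{\mathbf w}_r,\mathbf x'\rangle|^{2q}\Big).$$
The $\ell_{2q}$ norm is $1$-Lipschitz. Gaussian concentration thus bounds the right side by $C$, except with probability $e^{-m^{1/q}/2}$. By a union bound, there is $G_1=G_1(q)$ such that the event
$$\Omega=\big\{\|\psi(\boldsymbol\xi_i)\|\le G_1/4\text{ for all }i,\quad\|\psi(\pm\mathbf v)\|\le G_1\mathrm{SNR}^q/4\big\}$$
has probability at least $1-\kappa/6$. Note that $\mathrm{SNR}\le1$.

By Chebyshev's inequality, $\mathbb P(\|\psi(\boldsymbol\xi_i)\|^2<r^{2q}/2)\le3r^2+C/m$. This is at most $\kappa/12$ for a small $r=r(\kappa)$. Applying Markov's inequality to the number of such indices, with probability at least $1-\kappa/6$ we have
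$$\frac1n\sum_i\|\psi(\boldsymbol\xi_i)\|^2\ge r^{2q}/4.\tag{5}$$

*Training loss.* Starting from $\theta_0=0$, consider
$$\theta_{t+1}=\theta_t-\widetilde\eta\big(\nabla\widehat L(\theta_t)+s\mathbf z_t\big),\qquad\widetilde\eta=\frac{\kappa'}{G_1^2},\qquad s=\frac{2G_1\sqrt T}{n\mu}.$$
Take $T=\lceil\mathbb E\|\theta^*\|^2/(\kappa'\widetilde\eta)\rceil$ and $S=\widetilde\eta T$. Both are $O_\kappa(n\mu_*^2)$.

The loss depends only on the projection $\Pi\theta$ onto the span of the $\Psi_i$, which has dimension at most $n$. On $\Omega$ we have $\|\nabla\widehat L\|\le G_1$. Convexity gives
$$\mathbb E_{\mathbf z_t}\|\Pi(\theta_{t+1}-\theta^*)\|^2\le\|\Pi(\theta_t-\theta^*)\|^2-2\widetilde\eta\big(\widehat L(\theta_t)-\widehat L(\theta^*)\big)+\widetilde\eta^2(G_1^2+ns^2).$$
Summing over $t$, the average iterate $\bar\theta$ satisfies
$$\mathbb E[\mathbf 1_\Omega\widehat L(\bar\theta)]\le\mathbb E\widehat L(\theta^*)+\frac{\mathbb E\|\theta^*\|^2}{2S}+\frac{\widetilde\eta G_1^2}2+\frac{2G_1^2S}{n\mu^2}\le5\kappa',$$
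where the last step uses $\mu\ge C_\kappa\mu_*$. Hence $\mathbb P(\Omega,\ \widehat L(\bar\theta)>\kappa/2)\le\kappa/6$.

*The signal.* We have $\psi(\pm\mathbf v)\perp\psi(\boldsymbol\xi_i)$. On $\Omega$, the total drift of $\langle\psi(\pm\mathbf v),\theta_t\rangle$ is therefore at most $SG_1^2\mathrm{SNR}^{2q}$ in absolute value. Its Gaussian martingale part has final standard deviation at most $2G_1^2S\,\mathrm{SNR}^q/(n\mu)$. By Condition 4.3, both are $O_\kappa(1)\,\gamma/C_\kappa$. Kolmogorov's maximal inequality gives $\max_t|\langle\psi(\pm\mathbf v),\theta_t\rangle|\le\gamma/2$, outside a further event of probability $\kappa/6$. On $\Omega$ and (5), we also have
$$\|\psi(\pm\mathbf v)\|^2\le\frac{\gamma^2}{2n}\sum_i\|\psi(\boldsymbol\xi_i)\|^2.$$

*Return to the CNN.* Put $\lambda=q\sqrt{2\nu/m}\,\sigma_0^{q-1}$, $\eta=\widetilde\eta/\lambda^2$ and $G=\lambda G_1$, so that $\sigma_z=\lambda s$. Write $\mathbf W=\mathbf W^{(0)}+\theta/\lambda$. In the variable $\theta$, NoisyGD has step size $\widetilde\eta$ and noise level $s$.

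Almost surely, $g(\cdot,\mathbf x')$ is continuously differentiable near $\overline{\mathbf W}$ for each $\mathbf x'\in\{\pm\mathbf v,\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\}$. By homogeneity, as $\sigma_0\to\infty$,
$$g(\mathbf W,\mathbf x')=\sigma_0^q\,g\Big(\overline{\mathbf W}+\frac\theta{\lambda\sigma_0},\mathbf x'\Big)\to\langle\psi(\mathbf x'),\theta\rangle,\qquad\lambda^{-1}\nabla g(\mathbf W,\mathbf x')\to\psi(\mathbf x'),$$
uniformly for bounded $\theta$. The number $T$ does not depend on $\sigma_0$. By induction on $t$, the CNN iterates in the variable $\theta$ converge almost surely to the linear iterates above.

Each required inequality holds for the linear iterates with slack. For large $\sigma_0$, the gradient bound, $\gamma$-weakness and $L_D(\widehat{\mathbf W})\le\kappa$ therefore hold outside one more event of probability $\kappa/6$. The total failure probability is less than $\kappa$.

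An example with $y_ig(\widehat{\mathbf W},\boldsymbol\xi_i)\le0$ has loss at least $\ell(1)>0.3$. This gives $\mathrm{Mem}(\widehat{\mathbf W})\ge1-7\kappa$. For a fresh example, $y$ is independent of $\boldsymbol\xi$, and $\ell(z)+\ell(-z)\ge2\log2$. Hence
$$L_{\mathcal D}(\widehat{\mathbf W})\ge\mathbb E_{y,\boldsymbol\xi}\,\ell\big(yg(\widehat{\mathbf W},\boldsymbol\xi)\big)-\gamma\ge\log2-\gamma.\qquad∎$$

## Appendix E: Clipping

**Proof of Theorem 4.5.** The clipped average has sensitivity at most $2G/n$, so the step is $\mu$-GDP.

*The initialization.* Fix a plane in $E$. For $\Lambda>1$ and $\vartheta_r=\pi(r-1)/(m-1)$, place the filters in this plane at
$$\mathbf w^{(0)}_{+1,r}=\mathbf w^{(0)}_{-1,r}=\Lambda^{-r}(\cos\vartheta_r,\sin\vartheta_r).$$
Then $g(\mathbf W^{(0)},\cdot)=0$. The projection of $\boldsymbol\xi_i$ on the plane has a uniform angle. Let $r(i)$ be the first index whose filter is active on $\boldsymbol\xi_i$, which exists almost surely.

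For $r\ge2$, we have $r(i)=r$ exactly when the angle lies between $\vartheta_{r-1}+\pi/2$ and $\vartheta_r+\pi/2$. This has probability $1/(2(m-1))$. Call $i$ *isolated* if $r(i)\ge2$ and no other example has the same index. Then
$$\mathbb P(i\text{ is isolated})\ge\frac12\Big(1-\frac{n-1}{2(m-1)}\Big)\ge\frac12-\frac\kappa4.$$

Let $\mathbf e_i$ be the unit vector along $\nabla g(\mathbf W^{(0)},\boldsymbol\xi_i)$. The gradient blocks with index $r$ scale as $\Lambda^{-ra}$, and $a>0$. As $\Lambda\to\infty$, the vector $\mathbf e_i$ therefore concentrates on the two blocks with index $r(i)$. For isolated $i$, it follows that
$$X_i:=y_i\sum_{i'\ne i}y_{i'}\langle\mathbf e_i,\mathbf e_{i'}\rangle\to0.$$

*The step.* Fix $\Lambda$ and let $G\to0$. Almost surely, all examples are eventually clipped, and then
$$\mathbf W^{(1)}-\mathbf W^{(0)}=\frac Gn\Big(\sum_iy_i\mathbf e_i-\frac2\mu\mathbf z\Big).$$
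By differentiability, $y_i\,\mathrm{sign}\,g(\mathbf W^{(1)},\boldsymbol\xi_i)$ converges almost surely to the sign of $1+X_i-\frac2\mu y_i\langle\mathbf e_i,\mathbf z\rangle$. Dominated convergence gives
$$\lim_{G\to0}\mathbb E\,\mathrm{Mem}(\mathbf W^{(1)})=\frac1n\sum_i\mathbb E\big[2\Phi\big(\mu(1+X_i)/2\big)-1\big].$$

Given $\Xi$, the variable $X_i$ is symmetric. Also $\Phi(\mu(1+x)/2)+\Phi(\mu(1-x)/2)\ge1$ for every $x$. Each term thus has nonnegative conditional expectation. When $i$ is isolated, that conditional expectation tends to $2\Phi(\mu/2)-1$ as $\Lambda\to\infty$.

By Fatou's lemma, the lower limit of the right side is at least $(\frac12-\frac\kappa4)(2\Phi(\mu/2)-1)$. Choosing $\Lambda$ large and then $G$ small proves the theorem. ∎
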